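# Fast Inference via Fused Drafters: What the Acceptance Matrix Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Speculative Decoding (HSD) measures the acceptance rate between every pair of available models and then selects a path through the resulting matrix. We ask for the best guarantee that this matrix supports, over all lossless decoders, and answer the question exactly. For an explicit function $\rho$ of the matrix $A$, the minimax number of target calls needed to generate $n$ tokens is within one call of $n\rho(A)$. The optimum is achieved by fusing the drafters' distributions before verification, and it can beat every hierarchy by an unbounded factor with three drafters. A simple fusion rule treats $A$ as a correlation matrix: its acceptance rate is at least the $R^2$ of regressing the target on the drafters. We also attain the rate $\rho(A)$ without knowing $A$, and we determine the optimal latency up to a factor depending only on the number of drafters. Finally, although the best hierarchy can be found in polynomial time, $\rho$ is NP-hard to approximate within any factor.

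## Introduction

Speculative decoding (Leviathan et al., 2023; C. Chen et al., 2023) samples from an expensive target model by letting it check many cheaply drafted tokens in one call. Mohri et al. (2025) extend it to $K$ drafters, arranged so that each verifies the one below. To choose the arrangement, they estimate the acceptance rate $\alpha_{i,j}$ of every pair of models.

Once a hierarchy is chosen, a single entry of this matrix limits its speed. If $\mathcal M_j$ is the top drafter and $\mathcal M_K$ is the target, their latency formula charges at least $1-\alpha_{j,K}$ target calls per token. The lower drafters only make it cheaper to sample from $\mathcal M_j$, and disagreement among them is a cost.

However, the drafters' distributions are all available by the time a draft token reaches the target. The matrix also records distances between all the models, and distances constrain location. Drafters that disagree with each other may reveal where the target is, even if none is close to it. We therefore ask: *given the acceptance matrix, how fast can a lossless decoder be guaranteed to run?*

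Our results make no independence assumption on acceptances.

1. **Exact answer.** The minimax number of target calls is $n\rho(A)\pm1$ (Theorem 3.2). The lower bound holds for every adaptive lossless decoder, whatever its verification rule. One decoder that is never told $A$ makes at most $n\rho(A)+o(n)$ calls on every instance (Theorem 3.5).
2. **Closed form.** Let $B$ be the drafters' block of $A$, and let $a$ be the vector of their acceptance rates with the target. A rule running in nearly linear time has acceptance rate at least $a^\top B^{+}a$ (Theorem 2.4). This is asymptotically optimal for many interchangeable drafters that agree more with the target than with each other (Theorem 4.1).
3. **Latency and complexity.** A fused hierarchy is within $O(K^2)$ of the minimax latency for all costs and matrices (Corollary 3.4). HSD has no such bound, even for $K=3$. Deciding whether $\rho(A)=0$ is coNP-hard (Theorem 3.6).

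## Related Work

**Multiple drafters.** Chains of drafters appear in Spector and Ré (2023), Z. Chen et al. (2023) and Wang et al. (2025). The closest work is Mohri et al. (2025), who optimize the chain from the full matrix and observe that it obeys triangle inequalities. Miao et al. (2024) merge samples from several drafters into a tree, and Lee et al. (2026) ensemble draft distributions empirically. We know of no earlier characterization of what the matrix guarantees.

**Limits of speculation.** Yin et al. (2024) compute the expected number of rejections for a fixed drafter and show that it is optimal among token-by-token rejection rules. Block verification (Sun et al., 2025) lies outside that class. Pankratov and Alistarh (2025) bound deterministic draft trees in terms of the target's entropy. Our lower bound covers any use of any number of drafters.

**Prediction from pairwise statistics.** Eban et al. (2014) and Razaviyayn et al. (2015) study minimax classification from low-order marginals. The latter bound the error of a randomized binary classifier by twice a least-squares residual, and Theorem 2.4 is an analogue for distributions. Related ideas are the clipped linear rules of Balsubramani and Freund (2015), and majority-vote bounds based on errors and disagreements (Lacasse et al., 2007; Masegosa et al., 2020; Mazzetto et al., 2021). Our upper bounds use minimax duality in the same spirit. Those works concern a single prediction, whereas a decoder can query the target adaptively and correlate its guesses across positions. Our lower bound shows that these abilities give no advantage in the worst case.

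## 1 Background

Models $\mathcal M_0,\dots,\mathcal M_K$ share a finite vocabulary $\mathcal V$, where $K\ge1$. Given a prompt, a *context* $u$ is a string continuing it. Model $\mathcal M_i$ has next-token distribution $q_i^u$, and $p^u=q_K^u$ is the target. A *call* to $\mathcal M_i$ on a string returns $q_i^u$ for all its prefixes $u$ and costs $c_i$, where $0<c_0\le\dots\le c_K$. Other computation is free. This is the cost model of HSD.

Write $\alpha(q,q')=\sum_x\min\{q(x),q'(x)\}$, so that $1-\alpha$ is the total variation distance. To *verify* $x\sim q$ against $q'$, keep it with probability $\min\{1,q'(x)/q(x)\}$, and otherwise resample in proportion to $(q'-q)_+$. The result has law $q'$ and differs from $x$ with probability $1-\alpha(q,q')$ (Leviathan et al., 2023).

An *instance* consists of a vocabulary, the models, a length $n$ and a distribution over prompts. Let $Y$ be the target's continuation of a random prompt. For any two models $g,g'$, put

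$$\bar\alpha(g,g')=\frac1n\sum_{t=1}^n\mathbb E\,\alpha\big(g^{Y_{<t}},g'^{\,Y_{<t}}\big).$$

The *acceptance matrix* $A$ of the instance has entries $\alpha_{i,j}=\bar\alpha(q_i,q_j)$.

A *decoder* is a randomized algorithm that receives the vocabulary, $n$ and the prompt, makes calls, and outputs $n$ tokens. It is *lossless* on an instance if its output has the law of $Y$ for each prompt.

## 2 Fused Speculative Decoding

We begin with an example in which no hierarchy is close to optimal. We then give the algorithm, its latency, and an explicit fusion rule.

### 2.1 Motivating example

Let $q_0,q_1,q_2,p$ be uniform on $\{3,4\},\{1,4\},\{2,3\},\{1,2\}$, respectively, at every context. Then

$$A=\begin{pmatrix}1&\frac12&\frac12&0\\ \frac12&1&0&\frac12\\ \frac12&0&1&\frac12\\ 0&\frac12&\frac12&1\end{pmatrix}.$$

Whichever drafter is on top, it never proposes one of the target's two tokens. The target produces one token of its own per call, so every hierarchy makes at least $n/2$ target calls in expectation.

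On the other hand, $(1,-1,-1,1)$ is in the kernel of $A$. By (1) below, *every* instance with this matrix satisfies $p=q_1+q_2-q_0$ at all contexts the target reaches. Drafting from this combination causes no rejections. The drafter $q_0$, whose tokens the target never accepts, is essential: without it, the best guaranteed acceptance rate is $1/2$ (Theorem 4.2).

### 2.2 Preliminaries

We use the standard representation of $\ell_1$ distances by cuts (Deza and Laurent, 1997). Fix a context. Give each point $(x,h)\in\mathcal V\times(0,1]$ the *pattern* $\sigma\in\{0,1\}^{K+1}$ with $\sigma_i=\mathbb I[h\le q_i(x)]$.

**Definition 2.1 (Profile).** The *profile* of a context is the vector $\mu=(\mu_\sigma)_{\sigma\ne0}$, where $\mu_\sigma$ is the total length of the points with pattern $\sigma$.

Profiles form the polytope $\mathcal P=\{\mu\ge0:\sum_\sigma\mu_\sigma\sigma_i=1\text{ for all }i\}$. Each point of $\mathcal P$ is realized using one token per pattern. The acceptance rates at a context with profile $\mu$ are

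$$A(\mu)=\sum_\sigma\mu_\sigma\,\sigma\sigma^\top. \tag{1}$$

Thus acceptance matrices are positive semidefinite, and they form the polytope $\mathcal A=A(\mathcal P)$.

Let $S\subseteq\{0,\dots,K-1\}$. A *fusion rule on $S$* maps the distributions $(q_i^u)_{i\in S}$ to a distribution $g^u$. For nonzero $s\in\{0,1\}^S$, define

$$m_s=\sum_{\sigma|_S=s}\mu_\sigma,\qquad \tau_s=\sum_{\sigma|_S=s}\mu_\sigma\sigma_K .$$

A fusion rule can compute the cell sizes $m_s$, but not the parts $\tau_s$ that lie under the target. Let $\mathcal F(m)$ be the set of vectors $f=(f_s)_{s\ne0}$ with $0\le f_s\le1$ and $\sum_sf_sm_s\le1$.

**Lemma 2.2.** From $(q_i)_{i\in S}$ and $f\in\mathcal F(m)$, one can form a distribution $g$ such that $\alpha(g,p)\ge\sum_sf_s\tau_s$ for every target $p$.

*Proof.* Let $s(x,h)$ be the pattern of $(x,h)$ restricted to $S$, and set $f_0=0$. Give token $x$ mass $\int_0^1f_{s(x,h)}\,dh$. The total is at most one, and we distribute the remainder arbitrarily. The integral $\int_0^{p(x)}f_{s(x,h)}\,dh$ is at most both $g(x)$ and $p(x)$. Summing over $x$ proves the claim. ∎

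### 2.3 Main algorithm

For $j<K$, let $g_j$ be a fusion rule on $\{0,\dots,j\}$, and let $g_K=p$. At each context $u$, draw $X_0(u)\sim g_0^u$, and obtain $X_j(u)$ by verifying $X_{j-1}(u)$ against $g_j^u$. These variables are independent across contexts. They are drawn when first needed and then stored. Fix positive integers $T_0=1,T_1,\dots,T_K$, each dividing the next.

**Algorithm 1: Fused hierarchy**

```
procedure FUSE(j, u)
    if j = 0: call M_0 on u and return the token X_0(u)
    x ← empty string
    repeat T_j / T_{j-1} times:  x ← x + FUSE(j-1, u + x)
    call M_j on u + x
    for t = 1, ..., |x|:
        y ← X_j(u + x_{<t})
        if y ≠ x_t: return x_{<t} + y
    return x
```

The decoder repeatedly extends its output by `FUSE(K, ·)` and keeps the first $n$ tokens. This is the recursion of HSD, with fused distributions, a fixed number of rounds per level and no bonus token. Fusion needs no extra calls, because every context examined at level $j$ has already been evaluated by all lower models.

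### 2.4 Latency analysis

**Theorem 2.3.** Algorithm 1 is lossless on every instance. With $\varepsilon_j=1-\bar\alpha(g_{j-1},g_j)$, its expected cost per token is at most

$$\Big(\sum_{j=0}^K\frac{c_j}{T_j}\Big)\Big(1+\sum_{j=1}^K(T_j-1)\varepsilon_j+\frac{T_K}{n}\Big).$$

*Proof.* By induction, `FUSE(j, u)` returns a nonempty prefix of the path that follows $X_j$ from $u$. The output therefore satisfies $Y_t=X_K(Y_{<t})$. Since $Y_{<t}$ depends only on variables at shorter contexts, the output has the target law.

Give the position with context $u$ the weight $1+\sum_{j\ge1}(T_j-1)\,\mathbb I[X_j(u)\ne X_{j-1}(u)]$. By the same independence, the first $n$ output positions have expected total weight $n(1+\sum_j(T_j-1)\varepsilon_j)$.

We claim that the positions returned by `FUSE(j, ·)` weigh at least $T_j$. This is clear for $j=0$. If level $j$ rejects, the last position alone weighs at least $T_j$. Otherwise the result joins $T_j/T_{j-1}$ results of level $j-1$, and the claim follows by induction.

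Hence the number of top-level invocations, excluding the last, is at most the weight of the first $n$ positions divided by $T_K$. Each invocation costs $T_K\sum_jc_j/T_j$. ∎

### 2.5 A closed-form fusion rule

Write $A=\begin{pmatrix}B&a\\a^\top&1\end{pmatrix}$, and let $S$ contain all the drafters. Given weights $w\in\mathbb R^K$ of any sign, define

$$z_s=w^\top s,\qquad f_s=\min\{1,(2z_s-\lambda)_+\},$$

where $\lambda\ge0$ is the least value for which $\sum_sf_sm_s\le1$. Let $g_w$ be the distribution given by Lemma 2.2. Each token meets at most $K$ nonzero cells, so sorting computes $g_w$ in time $O(K|\mathcal V|\log(K|\mathcal V|))$.

**Theorem 2.4 (Regression bound).** On every instance, $\bar\alpha(g_w,p)\ge2w^\top a-w^\top Bw$. In particular, if $B^+$ is the pseudoinverse of $B$ and $w=B^+a$, then

$$\bar\alpha(g_w,p)\ \ge\ a^\top B^+a .$$

*Proof.* Fix a context, discard the cells with $m_s=0$, and use the inner product $\langle f,f'\rangle=\sum_sm_sf_sf'_s$. By the KKT conditions, $f$ is the projection of $2z$ onto $\mathcal F(m)$. The vector $\theta_s=\tau_s/m_s$ lies in $\mathcal F(m)$, because $\sum_s\tau_s\le1$. Therefore

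$$\langle2z-f,\theta\rangle\le\langle2z-f,f\rangle=\|z\|^2-\|z-f\|^2\le\|z\|^2 .$$

Lemma 2.2 now gives $\alpha(g_w,p)\ge\langle f,\theta\rangle\ge2\langle z,\theta\rangle-\|z\|^2$. By (1), the averages of $\langle z,\theta\rangle$ and $\|z\|^2$ over contexts are $w^\top a$ and $w^\top Bw$. ∎

The bound tolerates estimation error. Changing each entry of $A$ by at most $\delta$ changes $2w^\top a-w^\top Bw$ by at most $\delta(1+\|w\|_1)^2$. The bound equals one in Section 2.1, with $w=(-1,1,1)$. It is not always optimal, since for one drafter it gives only $\alpha_{0,1}^2$.

## 3 Optimal Fusion

We now determine the best possible guarantee, and then its consequences for latency and its computational complexity.

### 3.1 Preliminaries

If the profile were known, the best choice of $f$ in Lemma 2.2 would solve a fractional knapsack problem. By linear programming duality, its value is

$$v_S(\mu)=\max_{f\in\mathcal F(m)}\sum_{s\neq0} f_s\tau_s=\min_{\lambda\in[0,1]}\Big\{\lambda+\sum_{s\ne0}(\tau_s-\lambda m_s)_+\Big\}. \tag{2}$$

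The matrix only constrains an average over profiles, which leads to the following definition.

**Definition 3.1 (Guaranteed rates).** For $A\in\mathcal A$, let

$$\alpha_S^*(A)=\min\{\mathbb E\,v_S(\mu):\ \mathbb E\,A(\mu)=A\},\qquad\rho_S(A)=1-\alpha^*_S(A),$$

where the minimum is over finitely supported distributions on $\mathcal P$. We omit $S$ when it contains all the drafters.

By (2), $v_S$ is continuous, so the convex hull of $\{(A(\mu),v_S(\mu)):\mu\in\mathcal P\}$ is compact. Hence the minimum is attained, and $\alpha_S^*$ is convex and lower semicontinuous. Such a function on a polytope is continuous and is the supremum of its affine minorants (Rockafellar, 1970, Theorems 10.2 and 12.1). Enlarging $S$ cannot decrease $\alpha_S^*$. Choosing $f_s=s_i$ shows that $\alpha^*_S(A)\ge\alpha_{i,K}$ for each $i\in S$.

**Theorem 3.2 (Minimax number of calls).** Consider all instances of length $n$ with matrix $A$. Let $\mathrm{OPT}_{n,S}(A)$ be the infimum, over decoders that are lossless on these instances, of the worst-case expected number of calls to models outside $S$. Then

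$$n\rho_S(A)-1\ \le\ \mathrm{OPT}_{n,S}(A)\ \le\ n\rho_S(A)+1 .$$

The upper bound holds even for decoders required to be lossless on every instance.

When $S$ contains all the drafters, the theorem counts target calls.

### 3.2 Upper bound

**Lemma 3.3.** Let $\ell$ be an affine function with $\ell\le\alpha^*_S$ on $\mathcal A$. There is a fusion rule $g$ on $S$ such that $\alpha(g,p)\ge\ell(A(\mu))$ at every context, where $\mu$ is the profile of that context.

*Proof.* The rule observes $m$. Let $\mathcal P(m)$ be the polytope of profiles with these cell sizes. Since $\ell(A(\mu))\le\alpha_S^*(A(\mu))\le v_S(\mu)$, we have

$$\min_{\mu\in\mathcal P(m)}\ \max_{f\in\mathcal F(m)}\Big[\sum_sf_s\tau_s(\mu)-\ell(A(\mu))\Big]\ge0 .$$

The bracket is affine in each argument. By the minimax theorem, a single $f$ makes it nonnegative for all $\mu\in\mathcal P(m)$. Apply Lemma 2.2 to this $f$. ∎

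*Proof of the upper bound.* Given $\delta>0$, choose such an $\ell$ with $\ell(A)\ge\alpha_S^*(A)-\delta$. Averaging Lemma 3.3 over contexts gives one rule $g$ such that

$$1-\bar\alpha(g,p)\le\rho_S(A)+\delta\quad\text{on every instance with matrix }A. \tag{3}$$

Run ordinary speculative decoding with drafter $g$, always drafting up to position $n$. Every target call except possibly the last ends in a rejection. Given the output so far, the next position is a rejection with probability $1-\alpha(g,p)$. The expected number of rejections is thus $n(1-\bar\alpha(g,p))$, as in Yin et al. (2024). Let $\delta\to0$. ∎

### 3.3 Lower bound

We hide the target behind random relabelings of the vocabulary and score each token using the dual variable in (2). Target text accumulates score at rate $\rho_S(A)$, while a call uncovers at most one unit of score in expectation.

*Proof of the lower bound.* Take an optimal distribution in Definition 3.1, and let the prompt name a profile drawn from it. It suffices to treat one profile $\mu$. Fix $\lambda\in(0,1]$ and a large integer $N$.

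**The instance.** Let $k_\sigma=\lfloor N\mu_\sigma\rfloor$ for $\sigma\ne0$. Choose $k_0\ge N^2$ so that $\sum_\sigma k_\sigma$ is the same for all prompts. The vocabulary has two kinds of tokens:

- There are $\sum_\sigma k_\sigma$ *regular* tokens, each of weight $1/N$.
- For each $\sigma\ne0$ there is one *remainder* token, with pattern $\sigma$ and weight $\mu_\sigma-k_\sigma/N$.

Independently at each context of length less than $n$, assign patterns to the regular tokens uniformly at random, using $\sigma$ exactly $k_\sigma$ times. At longer contexts use one fixed assignment. We may therefore assume that calls are on strings of length less than $n$.

Model $\mathcal M_i$ gives a token with pattern $\sigma$ its weight times $\sigma_i$. Every context has profile exactly $\mu$. After averaging over prompts, every realization is therefore an instance with matrix exactly $A$.

**Scores.** Reveal the models in $S$ at all contexts for free. Let $k_{s,b}=\sum_{\sigma|_S=s,\ \sigma_K=b}k_\sigma$, now including $s=0$. Conditionally on what was revealed, the contexts remain independent. A regular token with visible pattern $s$ lies in the target's support with probability $\theta=k_{s,1}/(k_{s,0}+k_{s,1})$. Give it the score

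$$\kappa=\min\{1-\lambda,\ \lambda k_{s,0}/k_{s,1}\},$$

with $\kappa=0$ if $k_{s,1}=0$. Remainder tokens have $\theta\in\{0,1\}$ and receive score zero. Every token at every context then satisfies

$$0\le\kappa\le1-\lambda,\qquad\theta\kappa\le\lambda(1-\theta). \tag{4}$$

The score $\kappa(y)$ of a string is the sum of the scores of its tokens in their contexts.

**Progress per call.** Let a call outside $S$ on a string $x$ *open* all prefixes of $x$, revealing their full assignments. A string is *valid* if it has positive target probability. It is *certified* if it is valid and all its proper prefixes are open. Let $\Phi$ be the largest score of a certified string. Initially $\Phi=0$.

Condition on the history, including the decoder's randomness, and consider a call on $x$. Let $u$ be the shortest unopened prefix of $x$. The history determines whether $u$ is valid. If $u$ does not exist or is invalid, $\Phi$ does not change. Otherwise $u$ is certified, so $\kappa(u)\le\Phi$.

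Let $u'$ be the longest valid prefix of $x$, and let $(\theta_j,\kappa_j)$ belong to the $j$th token of $x$ after $u$. The contexts of these tokens are unopened, so their assignments are still independent and have their original conditional laws. By (4),

$$\mathbb E[\kappa(u')-\kappa(u)]=\sum_j\kappa_j\prod_{i\le j}\theta_i\ \le\ \lambda\sum_j(1-\theta_j)\prod_{i<j}\theta_i\ \le\ \lambda .$$

A newly certified string is a valid prefix of $x$ followed by one token. Its score is therefore at most $\kappa(u')+1-\lambda$. Thus each call raises $\Phi$ by at most one in conditional expectation.

When the decoder outputs $Y$, make one extra call on $Y_{<n}$. Losslessness implies that $Y$ is valid, so it is now certified. Summing the nonnegative increments of $\Phi$ gives

$$\mathbb E[\text{calls outside }S]+1\ \ge\ \mathbb E\,\kappa(Y).$$

**Score of the output.** In each realization, $Y$ has the target law. At each position it takes a regular token with visible pattern $s$ with probability $k_{s,1}/N$. Hence

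$$\frac{\mathbb E\,\kappa(Y)}n=\frac1N\sum_s\min\{(1-\lambda)k_{s,1},\ \lambda k_{s,0}\}.$$

Let $N\to\infty$. Since $k_0\ge N^2$ and $\lambda>0$, the term $s=0$ tends to $(1-\lambda)(1-\sum_{s\ne0}\tau_s)$. Every other term tends to

$$\min\{(1-\lambda)\tau_s,\ \lambda(m_s-\tau_s)\}=(1-\lambda)\tau_s-(\tau_s-\lambda m_s)_+ .$$

The limit is $1-\lambda-\sum_{s\ne0}(\tau_s-\lambda m_s)_+$. By (2), its supremum over $\lambda\in(0,1]$ is $1-v_S(\mu)$.

Choose $\lambda$ separately for each prompt and average over prompts. The worst realization is at least as costly as the average one, so $\mathrm{OPT}_{n,S}(A)\ge n\rho_S(A)-1$. ∎

**Tree calls.** Suppose one call may evaluate $W$ strings. By (4) and $e^{\kappa/2}\le1+2\kappa/3$, we have $(1-\theta)+3\theta e^{\kappa/2}\le3$. Backward induction along each string gives $\mathbb E\,e^{(\kappa(u')-\kappa(u))/2}\le3$. The largest of the $W$ gains therefore has mean at most $2\ln(3W)$. At least $(n\rho_S(A)-1)/(1+2\ln(3W))$ calls remain necessary.

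### 3.4 Optimal latency

Let $L^*(A)$ be the limit superior, as $n\to\infty$, of the minimax expected cost per token on instances with matrix $A$. All calls are now charged. Put $\rho_j=\rho_{\{0,\dots,j-1\}}(A)$, so that $1=\rho_0\ge\dots\ge\rho_K=\rho(A)$. Let $C=\sum_{j<K}c_j$.

**Corollary 3.4.** We have

$$\max_jc_j\rho_j\ \le\ L^*(A)\ \le\ \min\Big\{\big(\sqrt{c_K\rho_K}+\sqrt C\big)^2,\ \ 6K\sum_{j=0}^Kc_j\rho_j\Big\},$$

and Algorithm 1 achieves the upper bound up to an arbitrarily small additive term.

*Proof.* Every call outside $\{0,\dots,j-1\}$ costs at least $c_j$, so Theorem 3.2 gives the lower bound.

For the upper bound, let $r_j=\rho_j+\delta$ and choose each $g_{j-1}$ by (3). Then $\varepsilon_K\le r_K$, and the triangle inequality gives $\varepsilon_j\le2r_j$. We apply Theorem 2.3 twice.

- Take $T_j=1$ for $j<K$ and $T_K=\lceil\sqrt{c_K/(Cr_K)}\rceil$. The limiting latency is at most $(C+c_K/T_K)(1+(T_K-1)r_K)\le(\sqrt{c_Kr_K}+\sqrt C)^2$.
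- Take $T_j$ to be the largest power of two not exceeding $\max\{1,1/(Kr_j)\}$. Then $1/T_j\le2Kr_j$ and $(T_j-1)\varepsilon_j\le2/K$. The limiting latency is at most $6K\sum_jc_jr_j$.

Let $\delta\to0$. ∎

Fused hierarchies are therefore within a factor $6K(K+1)$ of optimal, and the factor tends to one as $C/(c_K\rho_K)\to0$. In Section 2.1 we have $L^*\le c_0+c_1+c_2$, whereas every HSD hierarchy costs at least $c_3/2$ per token.

### 3.5 Unknown matrices

The matrix need not be estimated in advance.

**Theorem 3.5.** There is one decoder, lossless on every instance, that makes at most $n\rho(A)+o(n)$ expected target calls on every instance, where $A$ is the matrix of that instance. The $o(n)$ term depends only on $K$.

The proof uses Blackwell approachability and appears in Appendix A.1. Since an instance may consist of a single prompt, the decoder adapts to the matrix of each prompt.

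### 3.6 Computational complexity

For few drafters, $\rho$ is easy to approximate additively. The expression minimized in (2) is $K$-Lipschitz in $\lambda$, and it is convex and piecewise linear in $\mu$. Restrict $\lambda$ to a grid of mesh $\delta/K$, and merge the profiles that use the same $\lambda$. This gives a linear program with $O(2^KK/\delta)$ variables and additive error at most $\delta$.

For many drafters the problem is hard, unlike the choice of an HSD hierarchy.

**Theorem 3.6.** It is coNP-hard to decide whether $\rho(A)=0$, even when an instance with matrix $A$ is supplied. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\rho$ within any multiplicative factor.

Appendix A.2 gives the reduction.

## 4 When Does Fusion Help?

We evaluate the guarantee on structured matrices, with proofs in Appendix A.3.

**Theorem 4.1 (Interchangeable drafters).** Suppose $\alpha_{i,K}=\alpha\in(0,1)$ for every drafter, and $\alpha_{i,j}=\beta\ge\alpha^2$ for distinct drafters. If $\beta\ge\alpha$, then $\alpha^*(A)=\alpha$. If $\beta\le\alpha$, then

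$$\frac{K\alpha^2}{1+(K-1)\beta}\ \le\ \alpha^*(A)\ \le\ \frac{\alpha^2}{\beta}.$$

For large $K$, fusion improves the guarantee exactly when the drafters agree with the target more than with each other. In that range the rule of Theorem 2.4 is asymptotically optimal. Table 1 gives an example.

| Number of drafters | 4 | 8 | 16 | $\to\infty$ |
|---|---|---|---|---|
| HSD, at least | 0.200 | 0.200 | 0.200 | 0.200 |
| Closed-form fusion, at most | 0.158 | 0.112 | 0.086 | 0.059 |

*Table 1: Target calls per token, as $n\to\infty$, for $\alpha=0.8$ and $\beta=0.68$.*

**Theorem 4.2 (No gain).** We have $\alpha^*(A)=\max_{i<K}\alpha_{i,K}$ in each of the following cases.

1. There are at most two drafters.
2. Some drafter $j$ satisfies $\alpha_{i,K}=\max\{0,\alpha_{i,j}+\alpha_{j,K}-1\}$ for all other drafters $i$.

Both example matrices in Appendix B of Mohri et al. (2025) satisfy the second condition, and the hierarchies in their main experiments use two drafters. Fusion therefore does not improve the guaranteed acceptance rate for those sets of models.

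The second condition also holds when $\alpha_{i,j}=1-|\alpha_{i,K}-\alpha_{j,K}|$. Nested errors realize this matrix for any last column. Hence no improvement on the best drafter can be guaranteed from the acceptance rates with the target alone.

## 5 Conclusion

The acceptance matrix determines the minimax number of target calls to within one. In the worst case it is optimal to fuse the drafters at each context and then verify in the usual way.

The results are theoretical. The lower bound uses large vocabularies, and the cost model ignores the arithmetic of fusion. We have not measured the gain on trained models, although $a^\top B^+a$ can be read directly from the profiling data that HSD already collects. The $O(K^2)$ gap in Corollary 3.4 remains open.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.5

The decoder works in rounds. In each round it chooses a fusion rule $g$, drafts $T=\lceil n^{1/3}\rceil$ tokens (fewer at the end), and verifies them with one target call and no bonus token. The rule depends only on earlier rounds, so the decoder is lossless.

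For each emitted position $t$, it records $Z_t=(A(\mu_t),\alpha(g,p))$, where $\mu_t$ is the profile at that position. View $Z_t$ as a point of $[0,1]^d$, with $d=\binom{K+1}2+1$. Following Blackwell (1956), we steer the running average $\bar Z_t$ toward the closed convex set

$$\mathcal C=\{(A',y):A'\in\mathcal A,\ y\ge\alpha^*(A')\}.$$

Suppose a round starts after $t$ tokens. Let $\pi$ be the projection of $\bar Z_t$ onto $\mathcal C$, taking $\bar Z_0$ to be any point of $\mathcal C\cap[0,1]^d$. Since $\alpha^*\le1$, the point $\pi$ lies in $[0,1]^d$. The set $H=\{Z:\langle\bar Z_t-\pi,Z-\pi\rangle\le0\}$ contains $\mathcal C$, which is unbounded upward in $y$. There are therefore two cases.

- The inequality defining $H$ does not involve $y$. Then $H\supseteq\mathcal A\times\mathbb R$, and we use any rule.
- We have $H=\{y\ge\ell(A')\}$ for an affine function $\ell\le\alpha^*$. Then we use the rule of Lemma 3.3.

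In either case, all points recorded in the round lie in $H$. Put $\Delta_t=t\cdot\operatorname{dist}(\bar Z_t,\mathcal C)$. If the round emits $k\le T$ tokens, then

$$\Delta_{t+k}^2\le\Big\|t(\bar Z_t-\pi)+\sum_{i=t+1}^{t+k}(Z_i-\pi)\Big\|^2\le\Delta_t^2+dk^2 .$$

Summing over rounds gives $\operatorname{dist}(\bar Z_n,\mathcal C)\le\eta:=\sqrt{dT/n}$. By convexity, $\mathbb E\bar Z_n=(A,\bar y)$ satisfies the same bound. Hence $\bar y\ge\alpha^*(A)-\omega(\eta)-\eta$, where $\omega$ is the modulus of continuity of $\alpha^*$ on $\mathcal A$.

The expected number of rounds with a rejection is $n(1-\bar y)$, and at most $\lceil n/T\rceil$ rounds have none. The expected number of target calls is therefore at most

$$n\rho(A)+n(\omega(\eta)+\eta)+\lceil n/T\rceil=n\rho(A)+o(n).\qquad∎$$

### A.2 Proof of Theorem 3.6

We reduce from NAE-3SAT, which asks for an assignment under which no clause has three literals of equal value. It is NP-complete (Schaefer, 1978).

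**Construction.** Create a group of two drafters $x,\bar x$ for each variable. Create a group of three drafters $c1,c2,c3$ for each clause $c=(l_1,l_2,l_3)$. For $e\in\{0,1\}^K$, define the quadratic form

$$Q(e)=\sum_xe_xe_{\bar x}+\sum_c\Big[e_{c1}e_{\bar l_1}+e_{c2}e_{\bar l_2}+e_{c3}e_{l_3}+(e_{c3}-e_{c1})(e_{c3}-e_{c2})\Big].$$

Every product is nonnegative on $\{0,1\}^K$. Call $e$ *allowed* if $Q(e)=0$. Setting a whole group to zero keeps a vector allowed.

Write $\bar e=\mathbf 1-e$. Both $e$ and $\bar e$ are allowed exactly when

$$e_{\bar x}=1-e_x,\quad e_{c1}=e_{l_1},\quad e_{c2}=e_{l_2},\quad e_{c3}=1-e_{l_3},$$

and no clause has $e_{l_1}=e_{l_2}=e_{l_3}$. Thus a complementary allowed pair exists if and only if the formula is satisfiable.

Let $\mu^e$ be the profile of deterministic binary models in which exactly the drafters in $e$ differ from the target. It has unit mass on $(\bar e,1)$ and, if $e\neq0$, on $(e,0)$. The matrix $A(\mu^e)$ is an affine function of $ee^\top$.

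Let $\mathcal E$ be the set of allowed vectors supported on at most two groups. It has polynomial size and contains $0$. Use one equally likely prompt for each $e\in\mathcal E$, with profile $\mu^e$ at every context. Let $A$ be the resulting matrix.

**Unsatisfiable formulas.** For a pattern $\sigma$, let $e(\sigma)_i=|\sigma_i-\sigma_K|$. Then $e(\sigma)_ie(\sigma)_j=(\sigma_i-\sigma_K)(\sigma_j-\sigma_K)$. By (1), the quantity $\sum_\sigma\mu_\sigma Q(e(\sigma))$ is a linear function of $A(\mu)$, and this function vanishes at $A$. So in any mixture of profiles with mean matrix $A$, every pattern of positive mass has $e(\sigma)$ allowed.

Now $e(s,0)=s$ and $e(s,1)=\bar s$ cannot both be allowed. Therefore $\tau_s\in\{0,m_s\}$ for every $s\ne0$. Also $e(0,1)=\mathbf 1$ is not allowed, so $\sum_{s\ne0}\tau_s=1$. The vector $f_s=\mathbb I[\tau_s>0]$ is then feasible in (2) and has value one. Hence $\rho(A)=0$.

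**Satisfiable formulas.** Let $e$ and $\bar e$ be allowed, and put $\nu=(\mu^e+\mu^{\bar e})/2$. This profile has two cells, each with $m_s=1$ and $\tau_s=1/2$. Thus $v(\nu)=1/2$.

Let $b$ be the number of groups, and let $e_I$ be the restriction of $e$ to group $I$. Then

$$ee^\top=\sum_{I<J}(e_I+e_J)(e_I+e_J)^\top-(b-2)\sum_Ie_Ie_I^\top .$$

All vectors on the right belong to $\mathcal E$, and the same expansion holds for $\bar e$. Since $0\in\mathcal E$, it follows that $A(\nu)$ lies in the affine hull of $\{A(\mu^{e'}):e'\in\mathcal E\}$.

The matrix $A$ averages these points with positive weights, so it lies in the relative interior of their convex hull. Hence $A=\eta A(\nu)+(1-\eta)A'$ for some $\eta>0$ and some $A'$ in that hull. Definition 3.1 gives $\rho(A)\ge\eta/2>0$. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* The proof of Theorem 2.4 exhibits a feasible $f$ for each profile. It therefore shows that $\alpha^*(A)\ge2w^\top a-w^\top Bw$ for every $w$. Taking $w_i=\alpha/(1+(K-1)\beta)$ gives the lower bound.

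Suppose $\alpha^2\le\beta\le\alpha$, and put $M=\beta/\alpha^2\ge1$. Spread total mass $M$ over patterns with independent coordinates, where $\sigma_i=1$ with probability $\alpha$ for each drafter and $\sigma_K=1$ with probability $1/M$. Discard the zero pattern. For each drafter, add mass $1-\beta/\alpha$ to the pattern containing only that drafter. The result is a profile with matrix $A$, and it has $\tau_s\le m_s/M$ for all $s\ne0$. Hence $\alpha^*(A)\le1/M=\alpha^2/\beta$.

This gives $\alpha^*\le\alpha$ at $\beta=\alpha$. The same holds at $\beta=1$, where the drafters coincide. Convexity extends it to all $\beta\in[\alpha,1]$, and $\alpha^*\ge\alpha$ always holds. ∎

*Proof of Theorem 4.2.* Only the upper bound on $\alpha^*$ needs proof.

In the first case, one drafter is immediate from (2). For two drafters, write $a_i=\alpha_{i,2}$, $b=\alpha_{0,1}$ and $x=\min\{a_0,a_1,b\}$. Mix the following two profiles, omitting either one if its weight is zero.

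- With weight $b$, the drafters coincide and have acceptance rate $x/b$ with the target.
- With weight $1-b$, they have disjoint supports and acceptance rates $(a_i-x)/(1-b)$ with the target.

The second profile exists because $a_0+a_1-2x\le1-b$ is one of the three triangle inequalities. The mixture has matrix $A$, and its mean value is $x+\max_i(a_i-x)=\max_ia_i$.

In the second case, take any profile $\mu$ with $A(\mu)=A$. We claim that no pattern of positive mass has $\sigma_i=\sigma_K=1$ and $\sigma_j=0$, for any drafter $i$. This is clear if $\alpha_{i,K}=0$. Otherwise

$$\sum_\sigma\mu_\sigma(\sigma_j-\sigma_i)(\sigma_j-\sigma_K)=1-\alpha_{i,j}-\alpha_{j,K}+\alpha_{i,K}=0,$$

and every term is nonnegative, which proves the claim. Any target mass covered by a drafter is therefore covered by drafter $j$. Hence $\alpha^*(A)\le v(\mu)\le\sum_{s\ne0}\tau_s=\alpha_{j,K}$. ∎
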